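# ASYMPTOTICALLY OPTIMAL SAMPLE SMOOTHING: AFFINE SURFACE AREA, OPTIMAL TRANSPORT, AND THE SQUARE ROOT LAW

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A sample smoothing estimator scales the kernel at each observation by a matrix that depends on the position of that observation. We minimize its mean integrated squared error asymptotically over all measurable choices of these matrices, in every dimension. The kernel is a bounded, spherically symmetric density with all moments finite. For twice continuously differentiable densities with bounded support, the exact constant is given by a variational problem for affine surface area. For positive, three times differentiable densities with regular light tails, including all finite normal mixtures, the constant depends only on the tails and a Rényi entropy. The best matrices are then obtained from an optimal transport map. In one dimension this rule is Abramson's square root law; in $d$ dimensions it makes window volume proportional to $f^{-1/(d+1)}$. In both settings every asymptotically optimal choice has the same limit. Given three square integrable derivatives, an independent pilot sample suffices to attain the minimum.

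*Key words and phrases.* Variable kernel estimators, bandwidth matrices, nonlocality, Monge–Ampère equation, affine surface area.

**1. Introduction.** Given an i.i.d. sample $x_1,\dots,x_n$ from a density $f$ on $\mathbb R^d$, consider

$$\hat f(y)=\frac1n\sum_{i=1}^n K_{\Sigma(x_i)}(y-x_i),\qquad K_\Sigma(z)=(\det\Sigma)^{-1/2}K(\Sigma^{-1/2}z). \tag{1.1}$$

Here $K$ is a spherically symmetric density, and $\Sigma(\cdot)$ is a measurable function with positive definite values, which we call a *field*. Following Terrell and Scott (1992), we call (1.1) a sample smoothing estimator. The proposal of Breiman, Meisel, and Purcell (1977) corresponds to $\Sigma\propto f^{-2/d}\mathbf I$, and the square root law of Abramson (1982) to $\Sigma\propto f^{-1}\mathbf I$.

Terrell and Scott also studied balloon estimators, whose matrix depends on the point of estimation. For these they derived asymptotically best matrices by optimizing at each point separately. That is not possible for (1.1), whose formal bias is

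$$\tfrac12\operatorname{div}^2(f\Sigma),\qquad\text{where}\quad \operatorname{div}^2U=\sum_{i,j}\partial_i\partial_jU_{ij}. \tag{1.2}$$

The choices at different points are coupled. Moreover, Terrell and Scott showed that (1.2) can miss the main part of the bias, which may come from distant observations with very wide kernels. They called this nonlocality.

Hall (1992) found that even moderately light tails govern the integrated error of the square root law. McKay (1993), Hall, Hu, and Marron (1995), and Giné and Sang (2010) studied modifications with fourth order bias where $f$ is bounded away from zero. Sain and Scott (1996) and Sain (2002) optimized binned versions of (1.1) numerically. Klebanov (2018) approached the choice of matrices through invariance axioms. These works leave open the best attainable error of (1.1) and the field that attains it.

We determine both, asymptotically, for two classes of densities. No smoothness or locality is required of the competing fields. Section 3 treats twice continuously differentiable densities with bounded support. Section 4 treats positive, three times differentiable densities with regular light tails. For these the best field obeys

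$$f(x)\,\Sigma(x)\ \propto\ \operatorname{cof}\nabla^2u(x), \tag{1.3}$$

where cof is the cofactor matrix, and $\nabla u$ is the optimal transport map from the density proportional to $f^{(d+2)/(d+1)}$ to the uniform density on a certain convex body. Section 5 removes the need to know $f$.

The geometric ingredients are known in other settings. Cofactor fields and the transport map of Brenier (1991) appear together in Serre's (2018) inequality for divergence-free positive tensors, which suggested their use here. The expression of affine surface area as an infimum is in the spirit of Lutwak (1991). We remove randomization by an elementary version of the device of Dvoretzky, Wald, and Wolfowitz (1951).

**2. Submean Functions.** Throughout, $K$ is a bounded, spherically symmetric probability density with identity covariance and all moments finite. Put $\nu=\int K^2$. Let $Z$ have density $K$ and $X$ have density $f$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$, $H^k$ for the Sobolev spaces, and $B_r$ for the open ball of radius $r$ about zero. The letters $c,C$ denote positive constants that do not depend on $n$.

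Let $\mathrm{Bias}=E\hat f-f$, and set

$$J(\Sigma)=\|\mathrm{Bias}\|^2+\frac{\nu}{n}\int f\,(\det\Sigma)^{-1/2}. \tag{2.1}$$

The exact mean integrated squared error is $J(\Sigma)-\|E\hat f\|^2/n$, so

$$(1-2/n)J(\Sigma)-2\|f\|^2/n\ \le\ \mathrm{MISE}(\Sigma)\ \le\ J(\Sigma).$$

The two criteria are therefore interchangeable in all that follows. Let $\mathrm{MISE}_n^*$ be the infimum over all fields. A sequence $\Sigma_n$ is *asymptotically optimal* if $\mathrm{MISE}(\Sigma_n)/\mathrm{MISE}^*_n\to1$.

For a fixed matrix $\Sigma$, write $G_\Sigma\phi=K_\Sigma*\phi-\phi$. This operator is bounded and self-adjoint on $L^2$. Taylor's formula gives, for $\mu\in H^2$,

$$\|G_\Sigma\mu\|\le C\operatorname{tr}\Sigma\,\|\mu\|_{H^2},\qquad h^{-2}G_{h^2S}\,\mu\to\tfrac12\operatorname{tr}(S\nabla^2\mu)\ \text{ in }L^2\text{ as }h\to0, \tag{2.2}$$

and, for $\mu\in H^3$,

$$\|G_\Sigma\mu-\tfrac12\operatorname{tr}(\Sigma\nabla^2\mu)\|\le C(\operatorname{tr}\Sigma)^{3/2}\|\mu\|_{H^3}. \tag{2.3}$$

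**Definition 1.** *Let $\Omega$ be a bounded open set. A function $\phi\in L^2(\mathbb R^d)$ is* submean *on $\Omega$ if $G_\Sigma\phi\ge0$ almost everywhere on $\Omega$ for every positive definite $\Sigma$. These functions form a closed convex cone $\mathcal S(\Omega)$.*

Let $\mathcal C(\Omega)$ be the cone of finite sums $\sum_kG_{T_k}w_k$, with $T_k$ positive definite and $0\le w_k\in C_c^\infty(\Omega)$. Then $\phi$ is submean exactly when its inner product with every member of $\mathcal C(\Omega)$ is nonnegative.

**Proposition 1.** *Each $\phi\in\mathcal S(\Omega)$ has a version that is locally convex and nonpositive on $\Omega$, and satisfies $G_\Sigma\phi\ge0$ everywhere on $\Omega$. If $\Omega\subset B_r$, then*

$$\psi(x)=\{|x|+|x|^2-2r-2r^2-1\}\,1_{B_r}(x)$$

*is submean, and for every $\Sigma$*

$$G_\Sigma\psi\ge c\min(1,\operatorname{tr}\Sigma)\quad\text{on }\Omega. \tag{2.4}$$

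*Proof.* By (2.2), $\langle\phi,\operatorname{tr}(S\nabla^2w)\rangle\ge0$ for all positive definite $S$ and all $0\le w\in C_c^\infty(\Omega)$. Thus the distributional Hessian is nonnegative, and $\phi$ has a locally convex version (Dudley, 1977). Since $K_\Sigma*\phi$ is continuous, the submean inequality holds at every point of $\Omega$. Letting $\det\Sigma\to\infty$ gives $\phi\le0$ there.

For $x\in B_r$, the second difference $\psi(x+z)+\psi(x-z)-2\psi(x)$ is at least $2|z|^2$ if both $x\pm z$ lie in $B_r$, and at least $1$ otherwise. Put $z=\Sigma^{1/2}Z$ and take expectations. ∎

We always use this version. A locally convex function has a second order Taylor expansion at almost every point. Its Hessian $\nabla^2\phi$ at these points is the density of the absolutely continuous part of its distributional Hessian (Evans and Gariepy, 1992, Section 6.4).

**Proposition 2.** *For a nonnegative definite matrix $M$,*

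$$m(M):=\inf_{S\succ0}\{\operatorname{tr}(SM)+(\det S)^{-1/2}\}=(d+2)\left(\tfrac14\det M\right)^{1/(d+2)}.$$

*If $M$ is positive definite, the expression in braces has compact sublevel sets and the unique minimizer*

$$S^*(M)=\left(\tfrac14\det M\right)^{1/(d+2)}M^{-1},$$

*and $m(M)=(1+d/2)(\det S^*(M))^{-1/2}$.*

*Proof.* Let $M$ be positive definite. For fixed $\det S$, the arithmetic–geometric mean inequality shows that the trace is smallest exactly when $S=sM^{-1}$. It remains to minimize $ds+s^{-d/2}(\det M)^{1/2}$. On a sublevel set, $\operatorname{tr}S$ is bounded above and $\det S$ below, which gives compactness. For singular $M$, use $0\le m(M)\le m(M+\epsilon\mathbf I)$. ∎

**3. Densities with Bounded Support.** Let $\Omega=\{f>0\}$, and define

$$A(f)=\sup_{\phi\in\mathcal S(\Omega)}\left\{(d+2)\int_\Omega f\left(\tfrac14\det\nabla^2\phi\right)^{1/(d+2)}-\int_{\mathbb R^d}\phi^2\right\}. \tag{3.1}$$

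**Theorem 1.** *Let $f$ be twice continuously differentiable on $\mathbb R^d$, with bounded support. Then $0<A(f)<\infty$ and*

$$\mathrm{MISE}^*_n\sim A(f)\,(\nu/n)^{4/(d+4)}.$$

*The supremum (3.1) is attained by a unique $\phi$, which satisfies $\phi<0$ on $\Omega$ and $\det\nabla^2\phi>0$ almost everywhere on $\Omega$. With $h_n=(\nu/n)^{1/(d+4)}$, every asymptotically optimal sequence satisfies*

$$h_n^{-2}\,\mathrm{Bias}\to\phi\ \text{ in }L^2,\qquad h_n^{-2}\,\Sigma_n(X)\to S^*(\nabla^2\phi(X))\ \text{ in probability}.$$

The proof is in the Appendix. The integral $\int(\det\nabla^2\phi)^{1/(d+2)}$ is the affine surface area of the graph of $\phi$, and $(\det\nabla^2\phi)^{-1/(d+2)}\nabla^2\phi$ is its affine, or Blaschke, metric; see Trudinger and Wang (2005). Thus the best windows are balls of a common radius in the affine metric of the estimator's own limiting bias.

No derivative of $f$ appears in (3.1). If $f$ and $f_0$ have the same $\Omega$ and $f\le af_0$, then rescaling $\phi$ gives

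$$A(f)\le a^{2(d+2)/(d+4)}A(f_0).$$

The constant therefore stays bounded as more and more oscillations of bounded relative size are added to a density. The sample size needed to approach the limit may, of course, grow.

**Proposition 3.** *In the setting of Theorem 1, suppose that $K$ has bounded support and that the boundary of $\Omega$ has measure zero. Then $\sup_{\Omega}\operatorname{tr}\Sigma_n$ is bounded away from zero along every asymptotically optimal sequence.*

*Proof.* Otherwise, along a subsequence, the bias vanishes outside shrinking neighborhoods of $\overline\Omega$. It integrates to zero, so Theorem 1 gives $\int_\Omega\phi=0$. But $\phi<0$ on $\Omega$. ∎

Under these conditions, then, some nonlocality is necessary for optimality.

**4. Densities with Light Tails.**

4.1. *The Transport Law.* We now make the following assumption.

**Condition T.** *The density $f$ is positive. It and its derivatives through order three are continuous, bounded, and square integrable. As $|x|\to\infty$, $-\log f(x)/Q(x)\to1$, where $Q$ is continuous, positive away from zero, and positively homogeneous of some degree $\alpha>0$.*

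A finite normal mixture with nonsingular component covariances $\Lambda_k$ qualifies, with $Q(x)=\frac12\min_kx^{\mathrm T}\Lambda_k^{-1}x$. In this section put

$$\Omega=\{Q<1\},\qquad R_n=\left(\frac{2\log n}{d+4}\right)^{1/\alpha},\qquad I_f=\int f^{(d+2)/(d+1)}.$$

Write $\partial\phi(0)$ for the subdifferential at zero of a locally convex function, and $|L|$ for the volume of a set. The mixed volume $V_1$ of two compact convex sets is defined by $|L+sL'|=|L|+s\,d\,V_1(L,L')+o(s)$ as $s\downarrow0$. It is monotone, translation invariant, and homogeneous of degree $d-1$ in its first argument (Schneider, 2014, Section 5.1).

**Proposition 4.** *Among $\phi\in\mathcal S(\Omega)$ with $\|\phi\|\le1$, a unique $\phi^*$ maximizes $|\partial\phi(0)|$. It has norm one and is bounded below. The convex set $L=\partial\phi^*(0)$ has positive volume, and*

$$V_1(L,\partial\phi(0))\le|L|\,\|\phi\|\qquad\text{for all }\phi\in\mathcal S(\Omega). \tag{4.1}$$

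*Proof.* Convex functions that are bounded in $L^2$ on a ball are uniformly Lipschitz on a smaller ball. A maximizing sequence therefore has a subsequence converging weakly in $L^2$ and uniformly near zero. Subdifferentials are upper semicontinuous under this convergence, so the limit is a maximizer. The maximum is positive because $\partial\psi(0)$ is the unit ball. By scaling, every maximizer has norm one.

The average of two distinct maximizers would have smaller norm and, by the Brunn–Minkowski inequality, no smaller volume. This proves uniqueness. Off $\Omega$ we have $\phi^*\ge0$, since otherwise taking its positive part there would lower the norm. On $\Omega$ it is bounded below because it is convex along segments from zero.

Finally, $L+s\,\partial\phi(0)=\partial(\phi^*+s\phi)(0)$ has volume at most $|L|(1+s\|\phi\|)^d$. Differentiation at $s=0$ gives (4.1). ∎

The body $L$ depends only on $K$ and $Q$. By Brenier (1991), there is a convex function $u$ on $\mathbb R^d$, unique up to a constant, whose gradient carries the density $f^{(d+2)/(d+1)}/I_f$ to the uniform density on $L$. By McCann (1997, Theorem 4.4),

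$$\det\nabla^2u=\frac{|L|}{I_f}\,f^{(d+2)/(d+1)}\qquad\text{almost everywhere}. \tag{4.2}$$

Recall that $\operatorname{cof}M=(\det M)M^{-1}$ for invertible symmetric $M$. In particular, $\operatorname{cof}M=1$ when $d=1$.

**Theorem 2.** *Under Condition T,*

$$\mathrm{MISE}^*_n\sim\left(1+\frac d4\right)\left[\frac{d^{\,d}\,|L|^2\,I_f^{\,2d+2}}{R_n^{\,d(d+2)}}\right]^{1/(d+4)}\left(\frac\nu n\right)^{4/(d+4)}. \tag{4.3}$$

*Every asymptotically optimal sequence satisfies*

$$h_n^{-2}\,\Sigma_n(X)\to\frac{\operatorname{cof}\nabla^2u(X)}{f(X)}\quad\text{in probability}, \tag{4.4}$$

*where*

$$h_n^{d+4}=\frac{\nu PR_n^{d+2}}{n\,d\,|L|^2},\qquad P=|L|\left(\frac{I_f}{|L|}\right)^{(d+1)/2}.$$

The proof is in the Appendix, but the result may be motivated from (3.1). The set $R_n\Omega$ acts as the support of $f$. At that scale $f$ looks like a point mass, and the best $\phi$ has a corner there. At unit scale, the corner can be rounded off by any convex $u$ with gradients in $L$. Hölder's inequality gives

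$$\int f\,(\det\nabla^2u)^{1/(d+2)}\le I_f^{(d+1)/(d+2)}\,|L|^{1/(d+2)},$$

with equality under (4.2). The cofactor matrix of a Hessian is divergence free, so the resulting field also cancels the formal bias (1.2).

For $d=1$, (4.4) says that the bandwidth is proportional to $f^{-1/2}$. Under Condition T, Abramson's law is therefore the only possible limit of an optimal univariate rule. In general, taking determinants in (4.4) gives the last line of Table 1. For $d\ge2$, no sequence that follows Abramson's scalar law on a fixed open set where $f$ is nonconstant is asymptotically optimal.

| Rule | Window shape | Window volume proportional to |
|---|---|---|
| Fixed kernel | constant | $1$ |
| Breiman–Meisel–Purcell | spherical | $f^{-1}$ |
| Abramson | spherical | $f^{-d/2}$ |
| Limit of optimal fields | covariance $\propto(\nabla^2u)^{-1}$ | $f^{-1/(d+1)}$ |

Table 1. Sample smoothing rules in $d$ dimensions. The last line assumes Condition T.

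4.2. **Example:** *Normal Data.* Let $f$ be standard normal. Then (4.3) is of order

$$n^{-4/(d+4)}(\log n)^{-d(d+2)/(2d+8)},$$

so the best fixed kernel has asymptotic relative efficiency zero. By uniqueness and rotation invariance, $L$ is a ball, say of radius $\ell$. The transport map is radial, and at $|x|=r$ its length is

$$g(r)=\ell\left[\Pr\left\{\chi^2_d\le\tfrac{d+2}{d+1}r^2\right\}\right]^{1/d}.$$

The limiting matrix in (4.4) has radial eigenvalue $(g/r)^{d-1}/f$. Its other $d-1$ eigenvalues equal $g'(g/r)^{d-2}/f$, which is proportional to $rf^{1/(d+1)}/g$. The windows are round at the mode. In the tails they become needles that point toward the mode, growing in length and shrinking in width.

**5. Calibration by a Pilot Estimate.** Take an independent pilot sample of size $N=\lceil n/\log n\rceil$. Let $\tilde f$ be the positive part of a fixed kernel estimate from this sample, using bandwidth $N^{-1/(d+6)}$ and a bounded, compactly supported fourth order kernel.

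Put $k_n=\exp\sqrt{\log n}$. Let $\mathcal G_n$ consist of the fields that take at most $k_n$ values and satisfy $(\det\Sigma)^{-1/2}\le k_nn^{d/(d+4)}$. Let $\tilde J$ be the criterion (2.1), with $\tilde f$ replacing $f$ in both terms. Choose $\hat\Sigma_n\in\mathcal G_n$ to minimize $\tilde J$ to within $1/n$. Dyadic step functions with rational entries suffice for this, so the choice can be made measurably.

**Theorem 3.** *Suppose that Condition T holds, or that $f$ is as in Theorem 1 and belongs to $H^3$. Then the MISE of (1.1) with field $\hat\Sigma_n$, conditional on the pilot sample, is $\{1+o_P(1)\}\,\mathrm{MISE}^*_n$.*

The rule uses no knowledge of the support or the tails. Since $\mathrm{MISE}^*_{n-N}\sim\mathrm{MISE}^*_n$, the pilot sample can be split off from the data at no asymptotic cost.

**6. Discussion.** The best balloon windows of Terrell and Scott are shaped by the Hessian of the density at the point of estimation. For the densities treated here, the best sample smoothing windows are shaped by the Hessian of a convex function that depends on the whole distribution. The curvature of $f$ drops out of the leading constant.

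Our lower bounds cover deterministic fields and, by conditioning, fields computed from an independent sample. They do not cover fields computed from the same observations that carry the kernels. The limits in Theorems 1 and 2 describe the windows of all but a vanishing fraction of the observations. Our constructions give wider kernels to the remaining few, and we do not claim that the limiting formula is optimal without that correction.

The gain in Theorem 2 is logarithmic, and higher order kernels converge faster on such smooth densities. Whether a clipped form of (1.3) improves on Abramson's rule at moderate sample sizes remains to be studied.

## APPENDIX

We begin with one tool for lower bounds and one for upper bounds.

Fix $h>0$ and $\Phi\in L^2$, and put

$$\omega=\frac{\nu}{nh^d},\qquad q(x,S)=2h^{-2}G_{h^2S}\Phi(x).$$

Consider a field $\Sigma=h^2S$ with $J(\Sigma)<\infty$. Fubini's theorem gives $\langle\mathrm{Bias},\Phi\rangle=\int f(x)\,G_{\Sigma(x)}\Phi(x)\,dx$. Completing the square, we obtain the exact identity

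$$\frac{J(\Sigma)}{\omega}=\frac1\omega\left\|\mathrm{Bias}-\frac{\omega}{h^2}\Phi\right\|^2+\int f\left\{q(x,S(x))+(\det S(x))^{-1/2}\right\}dx-\frac{\omega}{h^4}\|\Phi\|^2. \tag{A.1}$$

Define

$$e(M,S)=\min\{1,\ \operatorname{tr}(SM)+(\det S)^{-1/2}-m(M)\}\ge0 .$$

By Proposition 2, if $M$ is positive definite and $e(M,S_n)\to0$, then $S_n\to S^*(M)$.

**Lemma 1.** *Let $h_n\to0$, and let $q_n(x,S)\ge0$ for all $x$ in a set $E$ and all $S$. Suppose that for almost every $x\in E$:*

(i) *$q_n(x,S)\ge c_x\min(h_n^{-2},\operatorname{tr}S)$ for all $S$ and all large $n$, where $c_x>0$;*

(ii) *$q_n(x,S)\ge\operatorname{tr}(SM(x))-o(1)$ uniformly on compact sets of positive definite $S$, where $M(x)\succeq0$.*

*Then, for any fields $S_n$,*

$$\liminf_n\int_Ef\left\{q_n(x,S_n)+(\det S_n)^{-1/2}-e(M,S_n)\right\}\ge\int_Ef\,m(M).$$

*Proof.* Fix $x$. Along any subsequence on which the expression in braces is bounded above, $\operatorname{tr}S_n(x)$ is bounded above by (i), and $\det S_n(x)$ is bounded below. Hence (ii) applies, and the expression is at least $m(M(x))-o(1)$. It is always at least $-1$, so Fatou's lemma finishes the proof. ∎

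A *mixture* is a finite list of positive definite matrices $S_j$ and smooth functions $p_j\ge0$, each constant outside a compact set, with $\sum p_j=1$. For a mixture write

$$\bar S=\sum_jp_jS_j,\qquad v=\sum_j(\det S_j)^{-1/2}\int fp_j .$$

**Lemma 2.** *Let $f\in H^2$, and fix a mixture. Take finitely many positive definite $T_k$ and nonnegative $w_k\in H^2$ such that $w=\sum w_k$ satisfies $h^2w\le f$. There is a field, with values among the $h^2S_j$ and the $T_k$, for which*

$$\Big\|h^{-2}\,\mathrm{Bias}-\tfrac12\operatorname{div}^2(f\bar S)-\sum_kG_{T_k}w_k\Big\|\le r(h)+Ch^2\|w\|_{H^2},$$

$$\int f(\det\Sigma)^{-1/2}\le h^{-d}v+\max_k(\det T_k)^{-1/2}.$$

*Here $r$ and $C$ depend only on $f$, $K$, and the mixture. As $h\to0$ we have $r(h)\to0$, and $r(h)=O(h)$ if $f\in H^3$.*

*Proof.* Split $f$ into the nonnegative parts $(f-h^2w)p_j$ and $h^2w_k$. Assign them the matrices $h^2S_j$ and $T_k$, respectively. Denote the resulting pairs by $(\mu_l,\Sigma_l)$. By (2.2) and (2.3), $\sum G_{\Sigma_l}\mu_l$ obeys the bound asserted for the bias. Also, $\sum(\det\Sigma_l)^{-1/2}\int\mu_l$ obeys the second bound.

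Cut space into cubes of diameter $\delta$. Divide each cube into sets whose $f$-probabilities equal the masses of the $\mu_l$ in that cube, and use $\Sigma_l$ on the $l$th set. This field has exactly the variance integral just displayed. Its bias differs from $\sum G_{\Sigma_l}\mu_l$ in norm by at most

$$\max_l\sup_{|z|\le\delta}\|K_{\Sigma_l}(\cdot+z)-K_{\Sigma_l}\|.$$

This is less than $h^3$ when $\delta$ is small enough. ∎

**PROOF OF THEOREM 1.** Let $h=h_n$, so that $\omega=h^4$.

*Step 1: the lower bound.* Fix $\phi\in\mathcal S(\Omega)$ and $\epsilon>0$, and take $\Phi=\phi+\epsilon\psi$. By (2.4), condition (i) of Lemma 1 holds throughout $\Omega$.

Let $x\in\Omega$ be a point where $\phi$ has a second order expansion, and let $S$ range over a compact set. For any $\delta>0$, the part of $K_{h^2S}$ outside $B_\delta$ has mass and $L^2$ norm smaller than every power of $h$, because $K$ is bounded and has all moments. Using the expansion inside $B_\delta$ and the Cauchy–Schwarz inequality outside, we find

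$$2h^{-2}G_{h^2S}\phi(x)\to\operatorname{tr}(S\nabla^2\phi(x))$$

uniformly in $S$. Since $G_{h^2S}\psi\ge0$, condition (ii) holds with $M=\nabla^2\phi$.

For any fields $\Sigma_n=h^2S_n$ with finite $J$, (A.1) and Lemma 1 now give

$$\liminf_n\left\{\frac{J(\Sigma_n)}{h^4}-\|h^{-2}\mathrm{Bias}-\Phi\|^2-\int f\,e(\nabla^2\phi,S_n)\right\}\ge\int f\,m(\nabla^2\phi)-\|\Phi\|^2. \tag{A.2}$$

Let $\epsilon\to0$ and take the supremum over $\phi$. This gives $\liminf h^{-4}\inf J\ge A(f)$.

*Step 2: the upper bound.* Let $\mathcal P$ be the set of pairs $(b,v)$ obtained from a mixture and a function

$$b\in\tfrac12\operatorname{div}^2(f\bar S)+\mathcal C(\Omega).$$

It is convex, since two mixtures can be weighted and concatenated. The weights $w_k$ in $\mathcal C(\Omega)$ have compact support in $\Omega$, so $h^2w\le f$ for small $h$. Lemma 2 therefore gives

$$\limsup_n h^{-4}\inf J\le A_0:=\inf_{\mathcal P}\{\|b\|^2+v\}<\infty.$$

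*Step 3: the two bounds agree.* The function $\|b\|^2+v$ is convex and coercive on the closure of $\mathcal P$ in $L^2\times\mathbb R$. It attains its minimum at some $(\phi,v_0)$, and the first order condition is

$$2\langle\phi,b\rangle+v\ge2\|\phi\|^2+v_0\qquad\text{for all }(b,v)\in\mathcal P. \tag{A.3}$$

Any positive multiple of a member of $\mathcal C(\Omega)$ may be added to $b$. Hence $\phi\in\mathcal S(\Omega)$.

Let $\mathbf M$ be the distributional Hessian of $\phi$ on $\Omega$, a nonnegative matrix valued measure. We claim that for every mixture

$$\langle\phi,\operatorname{div}^2(f\bar S)\rangle=\int_\Omega f\operatorname{tr}(\bar S\,d\mathbf M). \tag{A.4}$$

Choose a smooth convex $\Theta$ that vanishes on $[0,1]$ and equals $t-2$ for $t\ge3$. The function $f_\eta=\eta\,\Theta(f/\eta)$ has compact support in $\Omega$, so (A.4) holds with $f_\eta$ in place of $f$. As $\eta\downarrow0$, $f_\eta$ increases to $f$.

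A nonnegative function with bounded Hessian satisfies $|\nabla f|^2\le Cf$. It follows that the first and second derivatives of $f_\eta$ are uniformly bounded. They converge to those of $f$ on $\Omega$, and those of $f$ vanish almost everywhere off $\Omega$. Thus $f_\eta\to f$ in $H^2$. With monotone convergence on the right, this proves (A.4). Taking $\bar S=\mathbf I$ shows that $f\,d\mathbf M$ is finite.

For $b=\frac12\operatorname{div}^2(f\bar S)$, the left side of (A.3) is therefore

$$\sum_j\int_\Omega p_jf\left\{\operatorname{tr}(S_j\,d\mathbf M)+(\det S_j)^{-1/2}dx\right\}.$$

By inner regularity of finite measures, (A.3) remains valid when the $p_j$ are the indicators of a finite Borel partition. On a null set carrying the singular part of $\mathbf M$, use the matrix $\eta\mathbf I$. Elsewhere, use whichever of the first $k$ members of a dense sequence of matrices minimizes $\operatorname{tr}(S\nabla^2\phi)+(\det S)^{-1/2}$. Let $\eta\to0$ and $k\to\infty$. Dominated convergence gives $\int f\,m(\nabla^2\phi)\ge2\|\phi\|^2+v_0$. Consequently

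$$A_0=\|\phi\|^2+v_0\le\int f\,m(\nabla^2\phi)-\|\phi\|^2\le A(f).$$

Together with Steps 1 and 2, this proves the asymptotic formula and shows that $\phi$ attains (3.1).

*Step 4: the optimizer.* A small multiple of $\psi$ shows that $A(f)>0$. Suppose $\det\nabla^2\phi=0$ on a subset of $\Omega$ of positive measure. Adding $\epsilon\psi$ would raise the first term of (3.1) by at least $c\epsilon^{d/(d+2)}$, and change the second by $O(\epsilon)$. This contradicts optimality, so $\det\nabla^2\phi>0$ almost everywhere. A nonpositive locally convex function that vanishes at a point vanishes nearby. Hence $\phi<0$ on $\Omega$.

Finally, apply (A.2) to an asymptotically optimal sequence and any maximizer $\phi$, and let $\epsilon\to0$. We get $h^{-2}\mathrm{Bias}\to\phi$ and $\int f\,e(\nabla^2\phi,S_n)\to0$. The first limit proves uniqueness, and the second gives the convergence of the fields. ∎

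**PROOF OF THEOREM 2.** Write $h=h_n$ and $R=R_n$, and put $t=P/(2|L|)$. Substitution of (4.2) into Proposition 2 gives

$$S^*(t\nabla^2u)=\frac{\operatorname{cof}\nabla^2u}{f},\qquad \int f^{1+d/2}(\det\nabla^2u)^{-(d-1)/2}=P,\qquad\int f\,m(t\nabla^2u)=\left(1+\frac d2\right)P.$$

The definition of $h$ says that

$$\frac{\omega}{h^4}=\frac{d\,|L|^2}{PR^{d+2}}. \tag{A.5}$$

Formula (4.3) is equivalent to $\inf J\sim(1+d/4)P\omega$. Note that $h^2$ and $\exp(-R^\alpha)=n^{-2/(d+4)}$ differ only by a factor of order a power of $\log n$.

Write $s_L(x)=\sup_{p\in L}p\cdot x$ for the support function of $L$, and normalize $u(0)=0$. Then $u\le s_L$.

*Step 1: a test function.* Fix $\epsilon>0$ and $A>0$, and let $\rho=(1+\epsilon)R$. Put

$$\phi_\epsilon=\phi^*+\epsilon\psi,\qquad\Psi_n(x)=\rho\,\phi_\epsilon(x/\rho).$$

Choose $r_0$ with $\overline B_{r_0}\subset\Omega$. On $B_{r_0\rho}$, the function

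$$\Gamma_n(x)=\Psi_n(x)-\Psi_n(0)-\epsilon|x|^2/\rho$$

is convex, and $s_L(x)+\epsilon|x|\le\Gamma_n(x)\le C_1|x|$. Choose $C_2$ so that $u+C_2>C_1|x|$ on $\overline B_A$. Define

$$\Phi_n=\Psi_n+(u+C_2-\Gamma_n)_+\,1_{B_{r_0\rho}} .$$

The added term lies between $0$ and $C_2$, and vanishes for $|x|\ge C_2/\epsilon$. Therefore

$$\Phi_n\ge-C\rho,\qquad\|\Phi_n\|^2\sim\rho^{d+2}\|\phi_\epsilon\|^2. \tag{A.6}$$

We claim that, for large $n$, $G_\Sigma\Phi_n(x)\ge0$ for all $x\in\rho\Omega$ and all $\Sigma$. If $|x|\ge C_2/\epsilon$, this follows from $G_\Sigma\Phi_n(x)\ge G_\Sigma\Psi_n(x)\ge0$.

Suppose that $|x|<C_2/\epsilon$. Let $\Delta(z)$ be the second difference of $\Phi_n$ at $x$ with increment $z$. For $|z|\le r_0\rho/2$ we have $\Delta(z)=\Delta_0(z)+2\epsilon|z|^2/\rho$, where $\Delta_0\ge0$ is the second difference of the convex function $\max(\Gamma_n,u+C_2)$. For larger $z$ we have $\Delta(z)\ge-C\rho$. Thus, for all $z$,

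$$\Delta(z)\ge\Delta_0(z)1_{\{|z|\le r_0\rho/2\}}+\frac{2\epsilon|z|^2}{\rho}-\frac{C|z|^4}{\rho^3}.$$

Put $z=\Sigma^{1/2}Z$. If $\operatorname{tr}\Sigma\le c_0\rho^2$ with $c_0$ small, the last two terms together have nonnegative expectation. Hence

$$2G_\Sigma\Phi_n(x)\ge E\left[\Delta_0(\Sigma^{1/2}Z);\ |\Sigma^{1/2}Z|\le r_0\rho/2\right]\ge0. \tag{A.7}$$

If instead $\operatorname{tr}\Sigma>c_0\rho^2$, then (2.4), rescaled, gives

$$G_\Sigma\Phi_n(x)\ge c\rho-C_2\ge1. \tag{A.8}$$

This proves the claim.

*Step 2: the lower bound.* Apply (A.1) with $\Phi=t\Phi_n$.

On $B_A$ we have $\max(\Gamma_n,u+C_2)=u+C_2$. At almost every $x\in B_A$, therefore,

$$\Delta_0(z)=z^{\mathrm T}\nabla^2u(x)z+o(|z|^2)$$

uniformly in $n$, and $\nabla^2u(x)$ is positive definite by (4.2). Second differences of a convex function are nondecreasing along rays, so $\Delta_0(z)\ge c_x\min(1,|z|^2)$. We may take $c_0$ so small that the event in (A.7) contains $\{|Z|^2\le2d\}$. Then (A.7) and (A.8) give both conditions of Lemma 1 on $E=B_A$, with $M=t\nabla^2u$.

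On the rest of $\rho\Omega$, the integrand in (A.1) is nonnegative by Step 1. By Condition T, the restriction of $f$ to the complement of $\rho\Omega$ has $L^1$ and $L^2$ norms $O(h^2n^{-c})$. By (A.6), that complement contributes at least

$$-Cn^{-c}(\rho+\|\Phi_n\|)=-o(1).$$

Finally, (A.5) gives $\omega h^{-4}t^2R^{d+2}=dP/4$. For any fields $\Sigma_n=h^2S_n$ we conclude that

$$\liminf_n\left\{\frac{J(\Sigma_n)}\omega-\int_{B_A}f\,e(t\nabla^2u,S_n)\right\}\ge\int_{B_A}f\,m(t\nabla^2u)-\frac{dP}4(1+\epsilon)^{d+2}\|\phi_\epsilon\|^2 .$$

Let $\epsilon\to0$ and $A\to\infty$, using $0\le e\le1$. The result is

$$\liminf_n\left\{\frac{J(\Sigma_n)}\omega-\int f\,e(t\nabla^2u,S_n)\right\}\ge\left(1+\frac d4\right)P. \tag{A.9}$$

Once we construct fields with a matching upper bound, (A.9) will yield both (4.3) and (4.4).

*Step 3: a smooth cofactor field.* Fix a new $\epsilon\in(0,1)$. Choose $\eta>0$ and a convex body $L_1$ with the following properties. Its support function is smooth away from zero; it contains $L$ in its interior; and $L'=L_1+\eta\overline B_1$ lies in a translate of $(1+\epsilon)L$. This is possible by smooth approximation (Schneider, 2014, Section 3.4).

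Let $u_\delta$ be a mollification of $u$. Let $\widetilde\max$ be a smooth convex version of the maximum of two numbers, nondecreasing in each, and equal to the maximum when they differ by at least one. For large $C_3$, put

$$\tilde u=\widetilde\max(u_\delta,\ s_{L_1}-C_3)+\eta\sqrt{1+|x|^2},\qquad U=\operatorname{cof}\nabla^2\tilde u.$$

The first argument of $\widetilde\max$ prevails near zero, and the second outside a compact set. Thus $\tilde u$ is smooth, and

$$\nabla^2\tilde u\succeq\eta(1+|x|^2)^{-3/2}\mathbf I.$$

As $C_3\to\infty$ and then $\delta\to0$, $\nabla^2\tilde u$ converges almost everywhere to a matrix at least as large as $\nabla^2u$. Since $f$ decays faster than any power, dominated convergence allows us to fix $\delta$ and $C_3$ with

$$\int f\,\{\det(U/f)\}^{-1/2}=\int f^{1+d/2}(\det\nabla^2\tilde u)^{-(d-1)/2}\le(1+\epsilon)P.$$

The function $U/f$ is continuous and bounded below by $\eta'\mathbf I$ for some $\eta'>0$. Approximate it from below by constant matrices on a fine open cover of a large ball, and use $\eta'\mathbf I$ outside. A smooth partition of unity gives a mixture with

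$$f\bar S\preceq U,\qquad v\le(1+2\epsilon)P. \tag{A.10}$$

The rows of $U$ are divergence free, by the Piola identity. Hence $\operatorname{div}^2(aU)=\operatorname{tr}(U\nabla^2a)$ for smooth scalar $a$. Also, $U$ and its derivatives are bounded, and as $|x|\to\infty$,

$$U(x)=U_\infty(x)+O(|x|^{-d-1}),\qquad U_\infty(r\theta)=\operatorname{cof}\nabla^2s_{L'}(r\theta)=r^{1-d}\kappa(\theta)\,\theta\theta^{\mathrm T}. \tag{A.11}$$

Here $|\theta|=1$, and $\kappa$ is the product of the principal radii of curvature of $L'$. For every compact convex set $L''$,

$$\int\kappa(\theta)\,s_{L''}(\theta)\,d\theta=d\,V_1(L',L''); \tag{A.12}$$

see Schneider (2014, Sections 2.5 and 5.1). When $d=1$, $\kappa=1$ and the integral is a sum over $\theta=\pm1$.

*Step 4: cutting off the field.* Call $a\in C_c^\infty(\Omega)$ a *cutoff* if $0\le a\le1$ and $a=1$ near zero. Put $b_a=\operatorname{tr}(U_\infty\nabla^2a)$. The functions $b_a+\gamma$, with $a$ a cutoff and $\gamma\in\mathcal C(\Omega)$, form a convex set. Let $b^*$ be the element of least norm in its closure. Then

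$$\langle b^*,b_a+\gamma\rangle\ge\|b^*\|^2$$

for all $a$ and $\gamma$. Since $\mathcal C(\Omega)$ is a cone, $b^*\in\mathcal S(\Omega)$.

Take $a$ radial and nonincreasing, with support shrinking to zero. Integration by parts along rays and (A.12) give

$$\langle b^*,b_a\rangle=\int\kappa(\theta)\int_0^\infty\partial_rb^*(r\theta)\,\{-a'(r)\}\,dr\,d\theta\ \longrightarrow\ d\,V_1(L',\partial b^*(0)).$$

By the choice of $L'$ and (4.1), the limit is at most $(1+\epsilon)^{d-1}d\,|L|\,\|b^*\|$. It is also at least $\|b^*\|^2$. We may therefore fix a cutoff $a$ and a $\gamma\in\mathcal C(\Omega)$ such that

$$\|b_a+\gamma\|\le(1+\epsilon)^d\,d\,|L|. \tag{A.13}$$

*Step 5: supplying the missing covariance.* Now let $\rho=(1-\epsilon)R$, and put

$$a_\rho(x)=a(x/\rho),\qquad W=a_\rho\,(U-f\bar S).$$

By (A.10), $W\succeq0$. It and its derivatives through order three are bounded uniformly in $n$. We shall produce the bias $\frac12\operatorname{div}^2W$ with a small fraction of wider kernels.

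Let $\beta$ be the centered cardinal B-spline of degree four. It is nonnegative, three times continuously differentiable, and supported on $[-5/2,5/2]$. Summing over the integers,

$$\sum_k\beta(s-k)=1,\qquad\sum_kk\,\beta(s-k)=s .$$

For a symmetric matrix $M$, put $\beta(M)=\prod_{i\le j}\beta(M_{ij})$. Let $\chi$ be a cutoff equal to one on the support of $a$, and put $\chi_\rho(x)=\chi(x/\rho)$. Let $\lambda=\rho^{-d}$ and $\sigma>0$. For symmetric integer matrices $k$, define

$$w_k=\sigma^{-2}\chi_\rho\,\beta(W/\lambda-k),\qquad T_k=\sigma^2\lambda\,(k+3d\,\mathbf I).$$

Keep only the $O(\lambda^{-d(d+1)/2})$ terms with $w_k\not\equiv0$. For these, $\frac12\sigma^2\lambda\mathbf I\preceq T_k\preceq C\sigma^2\mathbf I$. The spline identities give

$$\sum_kw_kT_k=W+3d\lambda\chi_\rho\mathbf I .$$

By (2.3),

$$\Big\|\sum_kG_{T_k}w_k-\tfrac12\operatorname{div}^2W\Big\|\le C\lambda\rho^{d/2-2}+C\sigma\rho^{C}.$$

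Taking $\sigma$ to be a sufficiently large negative power of $\rho$ makes this $o(\rho^{-(d+2)/2})$.

Append to this list the terms of $\gamma$, replacing each of its pairs $(T,w)$ by $(\rho^2T,\ \frac12\rho^{-d-1}w(\cdot/\rho))$. These terms contribute exactly $\frac12\rho^{-d-1}\gamma(\cdot/\rho)$.

*Step 6: the upper bound.* The total weight $w$ of the combined list is supported in $\rho\Omega$. The number of terms, $\sup w$, $\|w\|_{H^2}$, and $\max(\det T_k)^{-1/2}$ are all bounded by powers of $\log n$. On $\rho\Omega$, Condition T gives $f\ge h^2n^c$ for large $n$. Thus $h^2w\le f$, and Lemma 2 applies.

We have $f\bar S+W=a_\rho U+(1-a_\rho)f\bar S$. The last term is bounded in $H^3$, and its $L^2$ norm is smaller than every power of $1/\rho$. By the inequality $\|\mu\|_{H^2}\le C\|\mu\|^{1/3}\|\mu\|_{H^3}^{2/3}$, so is its $H^2$ norm. By (A.11),

$$\operatorname{div}^2(a_\rho U)=\rho^{-d-1}b_a(\cdot/\rho)+O(\rho^{-d-3}),$$

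and all terms here are supported in $\rho\Omega$. The field supplied by Lemma 2 therefore satisfies

$$\left\|h^{-2}\,\mathrm{Bias}-\tfrac12\rho^{-d-1}(b_a+\gamma)(\cdot/\rho)\right\|=o(\rho^{-(d+2)/2}).$$

By (A.5) and (A.13),

$$\limsup_n\frac{\|\mathrm{Bias}\|^2}{\omega}\le\frac{(1+\epsilon)^{2d}}{(1-\epsilon)^{d+2}}\cdot\frac{dP}{4}.$$

By (A.10) and Lemma 2, the variance term of $J$ is at most $\{(1+2\epsilon)P+o(1)\}\,\omega$. Letting $\epsilon\to0$ gives $\limsup\inf J/\omega\le(1+d/4)P$. With (A.9), this proves the theorem. ∎

**PROOF OF THEOREM 3.** For $f\in H^3$, the usual bias and variance bounds give $\|\tilde f-f\|=O_P(N^{-3/(d+6)})$. Since $3/(d+6)>2/(d+4)$, this is $O_P(n^{-2/(d+4)-c})$.

Under either hypothesis there is a ball, with radius a power of $\log n$, whose complement has probability at most $1/n$. With probability tending to one, $\tilde f$ vanishes outside the concentric ball of twice the radius. The Cauchy–Schwarz inequality then gives $\int|\tilde f-f|=O_P(n^{-c})$.

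For a field in $\mathcal G_n$, the map from density to bias is a sum of at most $k_n$ contractions of $L^2$, minus the identity. The triangle inequality therefore gives

$$\sup_{\mathcal G_n}\left|\tilde J^{1/2}-J^{1/2}\right|\le(k_n+1)\|\tilde f-f\|+\left\{\nu k_nn^{-4/(d+4)}\int|\tilde f-f|\right\}^{1/2}.$$

The right side is $O_P(n^{-2/(d+4)-c})$ for some $c>0$. By Theorems 1 and 2, this is $o_P((\mathrm{MISE}_n^*)^{1/2})$.

For each fixed tolerance, the fields constructed in the two upper bounds take a number of values bounded by a power of $\log n$. They also meet the determinant restriction, so they belong to $\mathcal G_n$ for large $n$. Hence $\inf_{\mathcal G_n}J\sim\mathrm{MISE}^*_n$, and $J(\hat\Sigma_n)=\{1+o_P(1)\}\,\mathrm{MISE}^*_n$. ∎
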